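# DOMINATING THE CRAMÉR-RAO BOUND IN INFINITELY DIVISIBLE EXPONENTIAL FAMILIES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We ask when an efficient estimator of an $m$-dimensional parameter can be improved in mean-squared error (MSE) at every point of a constraint set, and whether the biased Cramér-Rao bound can be trusted to decide this. We answer both questions for the mean of any natural exponential family that is infinitely divisible, or that has a full-dimensional infinitely divisible convolution factor. For every sample size, a dominating bound exists if and only if a strictly dominating estimator exists, and this happens if and only if $m\ge3$ or the allowed natural parameters are not dense in $\mathbb R^m$. Stein's phenomenon therefore holds throughout this class, whatever the dependence between coordinates. For infinitely divisible families whose natural parameter space is bounded or contains an open cone, we also show that a gain by a fixed factor is possible only when affine shrinkage provides one. Without the divisibility assumption the bound can mislead: we give a scalar model in which it promises a strict improvement everywhere, although the efficient estimator is admissible for every sample size.

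## 1. INTRODUCTION

Consider estimating a deterministic vector $\mathbf x\in\mathbb R^m$ from $N$ iid measurements $\mathbf y_1,\dots,\mathbf y_N$ with density

$$p(\mathbf y;\mathbf x)=e^{\theta^T\mathbf y-\psi(\theta)},\qquad \mathbf x=E\{\mathbf y\}=\nabla\psi(\theta),\tag{1}$$

with respect to a measure that is not concentrated on a hyperplane. The natural parameter $\theta$ ranges over $\Theta$, the interior of the convex set on which $\psi$ is finite. The sample mean $\bar{\mathbf y}$ attains the Cramér-Rao lower bound (CRLB), and under standard regularity conditions every model with an efficient estimator reduces to (1) [1].

Efficiency is a statement about unbiased estimators only. Eldar [2, 3] proposed searching for a bias whose Cramér-Rao MSE bound lies below the CRLB on a whole constraint set. She restricted the search to linear bias vectors, for which the bound is attained by a linear function of $\bar{\mathbf y}$. This leaves two questions. In which models can the CRLB be beaten at all? And if a nonlinear bias lowers the bound, must some estimator lower the MSE?

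Several cases of the first question are classical. If $\Theta=\mathbb R^m$ and $m\le2$, then $\bar{\mathbf y}$ is admissible [4, 5, 6, 7]. For $m\ge3$ it is inadmissible in the Gaussian model [6] and for independent Poisson counts [8, 9], but admissible for independent binomials [10]. In the Gaussian model, inadmissibility on constraint sets that are not dense follows from Brown's complete class theorem [11]. Further positive results, including some for dependent counts, rely on integration or summation by parts against the explicit density [9, 12, 13, 14, 15]. Approximate identities of this type cover more distributions when the dimension is large [16]. To our knowledge, neither question has been answered for general infinitely divisible families. These are the exponential families generated by Lévy processes, and they usually have no tractable density.

In Section 2 we state the complete answer for this class, on an arbitrary constraint set. The dominating estimator is built in Section 3. Its main new ingredient is the adjugate of a random matrix of average jumps, which reduces the general problem exactly to one with at most three independent Gaussian or Poisson coordinates. Section 4 determines when the gain can be a fixed fraction of the CRLB, and relates this to linear bias. Section 5 shows that the second question has a negative answer for general exponential families.

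Throughout, vectors are real and $\mathbf e_j$ is the $j$th coordinate vector. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_2$ for the norm in $L^2(d\theta)$, and $\operatorname{adj}\mathbf K$ for the adjugate of $\mathbf K$. Derivatives are taken with respect to $\theta$ unless another variable is indicated.

## 2. DOMINATING BOUNDS AND DOMINATING ESTIMATORS

Let $\mathbf V=\nabla^2\psi$, so that $\mathrm{CRLB}(\theta)=\operatorname{Tr}(\mathbf V)/N$. Write an estimator as $\hat{\mathbf x}=\bar{\mathbf y}+\mathbf g$, with bias $\mathbf b(\theta)=E\{\mathbf g\}$. If its MSE is finite on $\Theta$, then $\mathbf b$ is smooth, with Jacobian $\mathbf b'=N E\{\mathbf g(\bar{\mathbf y}-\mathbf x)^T\}$. Therefore

$$E\{\|\hat{\mathbf x}-\mathbf x\|^2\}=\mathrm{CRLB}+\frac2N\operatorname{div}\mathbf b+E\{\|\mathbf g\|^2\}.\tag{2}$$

The biased Cramér-Rao inequality bounds (2) from below by

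$$\mathrm{MSEB}(\mathbf b,\theta)=\mathrm{CRLB}+\frac2N\operatorname{div}\mathbf b+\|\mathbf b\|^2+\frac1N\operatorname{T r}\left(\mathbf b'\mathbf V^{-1}\mathbf b'^T\right).\tag{3}$$

Expression (3) makes sense for every $\mathbf b\in C^1(\Theta)$, whether or not $\mathbf b$ is the bias of an estimator.

Constraints are described by a nonempty set $\mathcal U\subseteq\Theta$ of natural parameters. One MSE or bound *dominates* another on $\mathcal U$ if it is nowhere larger and somewhere smaller on $\mathcal U$. An estimator is *admissible* on $\mathcal U$ if no estimator, linear or not, dominates it there.

We say that the model has a *divisible factor* if one of its distributions can be written as $\nu_1*\nu_2$. Here $\nu_1$ is an infinitely divisible law that is not concentrated on a hyperplane, and $\nu_2$ is any probability law. Taking $\nu_2$ to be a point mass gives all infinitely divisible families.

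**Theorem 1.** *Suppose that the model (1) has a divisible factor. Let $N\ge1$, and let $\mathcal U\subseteq\Theta$ be nonempty. Then the following are equivalent:*

1. *For some $\mathbf b\in C^1(\Theta)$, the bound $\mathrm{MSEB}(\mathbf b,\cdot)$ dominates the CRLB on $\mathcal U$;*
2. *$\bar{\mathbf y}$ is inadmissible on $\mathcal U$;*
3. *For some bounded $\mathbf g$, the MSE of $\bar{\mathbf y}+\mathbf g(\bar{\mathbf y})$ is strictly below the CRLB at every point of $\mathcal U$;*
4. *$m\ge3$, or $\mathcal U$ is not dense in $\mathbb R^m$.*

In particular, with no constraints, the efficient estimator is admissible exactly when $m\le2$ and $\Theta=\mathbb R^m$.

Statement 3 implies 2 and, by the Cramér-Rao inequality, also 1. That each of 1 and 2 implies 4 is the classical part of the theorem [4, 6, 7]. We include the argument because we need it again in Section 4.

Suppose that $\mathrm{MSEB}(\mathbf b,\cdot)\le\mathrm{CRLB}-\gamma$ on $\Theta$ for a continuous $\gamma\ge0$. Let $\zeta$ be Lipschitz with compact support in $\Theta$. Dropping the last term of (3) and integrating by parts gives

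$$\int(\gamma+\|\mathbf b\|^2)\zeta^2\,d\theta\le\frac4N\|\zeta\mathbf b\|_2\|\nabla\zeta\|_2 .$$

Consequently,

$$\|\zeta\mathbf b\|_2\le\frac4N\|\nabla\zeta\|_2,\qquad \int\gamma\zeta^2\,d\theta\le\frac4{N^2}\|\nabla\zeta\|_2^2.\tag{4}$$

Now suppose that statement 4 fails. Then $m\le2$, and $\Theta=\mathbb R^m$ by convexity. If $\mathrm{MSEB}\le\mathrm{CRLB}$ on $\mathcal U$, the same holds on $\mathbb R^m$ by continuity. In one or two dimensions there are cutoffs $\zeta$ that equal one on any given ball and have $\|\nabla\zeta\|_2$ arbitrarily small. Thus (4) forces $\mathbf b=0$, and statement 1 fails.

If an estimator has MSE at most the CRLB on the dense set $\mathcal U$, then its MSE is finite everywhere, because a Laplace transform is finite on a convex set. Its bias is therefore zero, and (2) gives $\mathbf g=0$ almost surely. So statement 2 fails as well.

It remains to prove that 4 implies 3.

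## 3. CONSTRUCTING A DOMINATING ESTIMATOR

The sum of the measurements again follows a model with a divisible factor, with the same $\Theta$ and with mean $N\mathbf x$. We may therefore assume that $N=1$. Put $\ell=\min(m,3)$.

### 3.1. Independent Gaussian and Poisson Coordinates

Let $T=(T_1,\dots,T_\ell)$ have independent coordinates. Each $T_j$ is either Gaussian with mean $t_j$ and unit variance, or Poisson with mean $e^{t_j}$. Let $\mathcal P$ be the event that all Poisson coordinates are positive. Define

$$\Delta_jf=\begin{cases}\partial f/\partial T_j,&T_j\text{ Gaussian};\\ T_j\left(f(T)-f(T-\mathbf e_j)\right),&T_j\text{ Poisson},\end{cases}$$

and $\operatorname{Div}F=\sum_j\Delta_jF_j$. Suppose that $F$ is bounded, with bounded derivatives in the Gaussian coordinates. Integration and summation by parts then give

$$\operatorname{div}_tE_t\{F\}=E_t\{\operatorname{Div}F\}.$$

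**Lemma 1.** *If $\ell=3$, let $\mathcal O$ be empty. If $\ell\le2$, let $\mathcal O$ be any nonempty open subset of $\mathbb R^\ell$. Then there are a constant $C$ and a bounded $\mathbb R^\ell$-valued function $F(T)$, vanishing off $\mathcal P$, such that $f(t)=E_t\{F\}$ satisfies*

$$\operatorname{div}_tf>0,\qquad E_t\{\|F\|^2\}\le C\operatorname{div}_tf,\qquad\text{for all }t\notin\mathcal O.\tag{5}$$

*Proof.* Put $h_j=T_j$ for a Gaussian coordinate and $h_j=\sum_{i=1}^{T_j}1/i$ for a Poisson coordinate. Let $S=9+\|h\|^2$.

We start with fields $F=\varphi(h)1_{\mathcal P}$, where $\varphi(h)$ is $h$ times a function of $S$. For such a field, $\operatorname{Div}F=0$ off $\mathcal P$. On $\mathcal P$, and for a Poisson coordinate, $\Delta_jF_j$ is the difference quotient of $\varphi_j$ between $h$ and $h-\mathbf e_j/T_j$. This remains true when $T_j=1$, since $\varphi_j$ vanishes at $h_j=0$.

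*Three coordinates.* This case is a version of the estimators of Stein, Peng and Hudson [6, 8, 9]. Take

$$F=\frac{h}{9+\|h\|^2}\,1_{\mathcal P}.\tag{6}$$

On $\mathcal P$, a Gaussian coordinate gives $\Delta_jF_j=1/S-2h_j^2/S^2$. For a Poisson coordinate, let $a=h_j-1/T_j$ and $S_-=S-h_j^2+a^2$. Then

$$\Delta_jF_j=\frac1S\left(1-\frac{a(h_j+a)}{S_-}\right),\qquad \frac{a(h_j+a)}{S_-}\le\frac{2a^2}{S_-}+\frac{a}{9+a^2}\le\frac{2h_j^2}{S}+\frac16 .$$

Summing over $j$ yields $\operatorname{Div}F\ge1_{\mathcal P}/(2S)$. Since $\|F\|^2\le1_{\mathcal P}/S$, (5) holds with $C=2$.

*One or two coordinates.* We first construct a field that works outside a bounded set of data, and then move its defect into $\mathcal O$. Let

$$\varphi=-\frac{h}{S\log S},\qquad F^0=\varphi(h)1_{\mathcal P},\qquad \rho=\frac1{S\log^2S}.$$

Then $\|\varphi\|^2\le\rho$, and

$$\operatorname{div}_h\varphi=\frac{2-\ell}{S\log S}+2\rho-\frac{18(1+\log S)}{S^2\log^2S}.$$

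The second derivatives of $\varphi$ are $O(S^{-3/2})$, and the difference steps are at most one. Hence $\operatorname{Div}F^0\ge\rho$ on $\mathcal P$ when $\|h\|$ is large.

For a Poisson coordinate, let $\mathcal S_j$ be the space of finitely supported functions that vanish at zero. For a Gaussian coordinate, let $\mathcal S_j$ consist of the polynomials times $e^{-T_j^2/2}$. Let $\mathcal S$ be the linear span of the products $\prod_jf_j(T_j)$ with $f_j\in\mathcal S_j$. Since $h$ is bounded only when $T$ is, there is a nonzero $\chi\in\mathcal S$ with $\chi\ge0$ and

$$\operatorname{Div}F^0\ge\rho1_{\mathcal P}-\chi .\tag{7}$$

For $q\in\mathcal S$ put $I(q)=\int E_t\{q\}\,dt$. We need two facts.

(a) *If $I(q)=0$, then $q=\operatorname{Div}F^1$ for a field $F^1$ with components in $\mathcal S$.*

For one Poisson coordinate, $I(q)=\sum_{i\ge1}q(i)/i$, and we take $F^1(k)=\sum_{i=1}^kq(i)/i$. For one Gaussian coordinate, $I(q)=\int q$. The space $\mathcal S_j$ is spanned by $e^{-T_j^2/2}$ and its derivatives, so the claim holds here too. Thus in both cases $\mathcal S_j=\mathbb Rq_j+\Delta_j\mathcal S_j$, where $I(q_j)=1$ and $I$ vanishes on $\Delta_j\mathcal S_j$. Expanding products proves (a).

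(b) *There is $q\in\mathcal S$ with $I(q)>0$ and $E_t\{q\}\le0$ for all $t\notin\mathcal O$.*

Use the variable $z_j=e^{t_j}$ for a Poisson coordinate and $z_j=t_j$ for a Gaussian one. The expectations of members of $\mathcal S_j$ are exactly the polynomials in $z_j$ multiplied by $z_je^{-z_j}$ or by $e^{-z_j^2/4}$, respectively. Every polynomial $P(z)$ therefore corresponds to some $q\in\mathcal S$ for which $E_t\{q\}$ has the sign of $P(z)$ and $I(q)=\int P\,d\omega$. Here $\omega$ is the appropriate product of the measures $e^{-z}dz$ on $(0,\infty)$ and $e^{-z^2/4}dz$ on $\mathbb R$.

Choose a ball $\|z-z_0\|<r$ inside the image of $\mathcal O$, and consider

$$P(z)=\left(r^2-\|z-z_0\|^2\right)R(z)^2 .$$

The integral $\int P\,d\omega$ is a continuous function of $R\in L^2((1+\|z\|^2)\omega)$. It is positive when $R$ is the indicator of the ball. Polynomials are dense in this space, because the measure has an exponential moment. So the integral is positive for some polynomial $R$, which proves (b).

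Scale $q$ from (b) so that $I(q)=I(\chi)$, and use (a) to write $\chi-q=\operatorname{Div}F^1$. Put $F=F^0+F^1$. By (7), for $t\notin\mathcal O$,

$$E_t\{\operatorname{Div}F\}\ge E_t\{\rho1_{\mathcal P}\}-E_t\{q\}\ge E_t\{\rho1_{\mathcal P}\}>0 .$$

Members of $\mathcal S$ vanish off $\mathcal P$ and decay faster than any power of $S$. Hence $\|F\|^2\le C\rho1_{\mathcal P}$ for some $C$, and (5) follows. □

### 3.2. Transfer to the General Model

*Latent variables.* Translate $\theta$ so that $\nu_1*\nu_2$ is the distribution at $\theta=0$. Let $\nu_1$ have Lévy measure $\Pi$ and Gaussian covariance $\Sigma=\sum_i\mathbf c_i\mathbf c_i^T$ [17, Theorem 8.1]. The vectors $\mathbf c_i$ and the support of $\Pi$ together span $\mathbb R^m$, since otherwise $\nu_1$ would lie on a hyperplane.

From these vectors choose linearly independent $\mathbf a_1,\dots,\mathbf a_\ell$, and let $\mathbf A$ be an $\ell\times m$ matrix with $\mathbf A\mathbf a_j=\mathbf e_j$. Call $j$ Gaussian if $\mathbf a_j$ was chosen among the $\mathbf c_i$, and Poisson otherwise. For Poisson $j$, take a ball $B_j$ around $\mathbf a_j$ on which

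$$\|\mathbf A\mathbf u-\mathbf e_j\|\le1/4.\tag{8}$$

These balls are disjoint and bounded away from zero, so $0<\Pi(B_j)<\infty$.

Splitting $\Sigma$ and $\Pi$, we can represent the measurement at $\theta=0$ as a sum of independent terms:

$$\mathbf y=\sum_{j\text{ Gaussian}}T_j\mathbf a_j+\sum_{j\text{ Poisson}}\sum_{i=1}^{T_j}\mathbf u_{ji}+\mathbf r.\tag{9}$$

The Gaussian $T_j$ are standard normal. The $\mathbf u_{ji}$ are the points of a Poisson process with intensity $\Pi$ on $B_j$. The term $\mathbf r$ collects $\nu_2$ and the rest of $\nu_1$.

For general $\theta\in\Theta$, multiply the joint law of all these variables by $e^{\theta^T\mathbf y-\psi(\theta)+\psi(0)}$. Then $\mathbf y$ has the law (1). The conditional law of the latent variables given $\mathbf y$ does not depend on $\theta$. The terms of (9) remain independent, and the Poisson intensity becomes $e^{\theta^T\mathbf u}\Pi(d\mathbf u)$. Thus $T$ follows the model of Section 3.1, with

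$$t_j(\theta)=\begin{cases}\theta^T\mathbf a_j,&j\text{ Gaussian};\\ \log\int_{B_j}e^{\theta^T\mathbf u}\,\Pi(d\mathbf u),&j\text{ Poisson}.\end{cases}$$

The map $t$ is smooth on all of $\mathbb R^m$. Let $\mathbf K(\theta)$ be the $\ell\times\ell$ matrix with rows $(\mathbf A\nabla t_j)^T$. For Poisson $j$, the vector $\nabla t_j$ is the mean of a jump in $B_j$. By (8),

$$\|\mathbf K-\mathbf I\|\le1/2,\qquad\text{and hence}\qquad\det\mathbf K\ge1/8.\tag{10}$$

*Choice of $F$.* If $m\ge3$, take $F$ from (6). If $m\le2$, then $\mathbf A$ is invertible, and (10) shows that $t$ is injective and open. By assumption some open ball of $\mathbb R^m$ misses $\mathcal U$. Apply Lemma 1 with $\mathcal O$ equal to the image of this ball under $t$. In both cases (5) holds at $t(\theta)$ for every $\theta\in\mathcal U$.

*The estimator.* On $\mathcal P$, let $\bar{\mathbf u}_j$ be the average of the jumps $\mathbf u_{ji}$, and put $\bar{\mathbf u}_j=\mathbf a_j$ for Gaussian $j$. Let $\widehat{\mathbf K}$ have rows $(\mathbf A\bar{\mathbf u}_j)^T$ on $\mathcal P$, and set $\widehat{\mathbf K}=\mathbf I$ off $\mathcal P$. Define

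$$\hat{\mathbf x}=\mathbf y+\mathbf g(\mathbf y),\qquad \mathbf g(\mathbf y)=-\varepsilon\,\mathbf A^TE\left\{\operatorname{adj}(\widehat{\mathbf K})\,F(T)\,\middle|\,\mathbf y\right\}.\tag{11}$$

The conditional expectation is free of $\theta$, so (11) is an estimator based on $\mathbf y$ alone.

As in (10), $\|\widehat{\mathbf K}-\mathbf I\|\le1/2$, so $\|\operatorname{adj}\widehat{\mathbf K}\|\le9/4$. Hence $\mathbf g$ is bounded, and Jensen's inequality gives

$$E\{\|\mathbf g\|^2\}\le6\varepsilon^2\|\mathbf A\|^2E\{\|F\|^2\}.\tag{12}$$

Given $T\in\mathcal P$, the rows of $\widehat{\mathbf K}$ are independent, and their means are the rows of $\mathbf K$. Each entry of an adjugate is a sum of products of entries from distinct rows. Therefore $E\{\operatorname{adj}\widehat{\mathbf K}\mid T\}=\operatorname{adj}\mathbf K$ on $\mathcal P$. Since $F$ vanishes off $\mathcal P$, the bias is exactly

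$$\mathbf b(\theta)=-\varepsilon\,\mathbf A^T\operatorname{adj}(\mathbf K(\theta))\,f(t(\theta)).$$

To find its divergence, write $\theta=\theta_0+\mathbf A^T\xi$ with $\xi\in\mathbb R^\ell$. Then $\mathbf K=\partial t/\partial\xi$, and $\operatorname{div}(\mathbf A^T\beta)=\operatorname{div}_\xi\beta$ for any $\mathbb R^\ell$-valued field $\beta$. The columns of the adjugate of a Jacobian matrix are divergence free, by the Piola identity [18, Section 8.1.4]. It follows that

$$\operatorname{div}\mathbf b=-\varepsilon\operatorname{Tr}\left(\frac{\partial f}{\partial t}\,\mathbf K\operatorname{adj}\mathbf K\right)=-\varepsilon\det(\mathbf K)\operatorname{div}_tf.\tag{13}$$

Combining (2), (5), (10), (12) and (13), we obtain for every $\theta\in\mathcal U$

$$E\{\|\hat{\mathbf x}-\mathbf x\|^2\}-\mathrm{CRLB}\le-\varepsilon\left(\tfrac14-6\varepsilon C\|\mathbf A\|^2\right)\operatorname{div}_tf .$$

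This is strictly negative for $\varepsilon=1/(48C\|\mathbf A\|^2)$, which completes the proof of Theorem 1. □

The estimator (11) can be improved further to an admissible one. Consider all estimators whose MSE on $\mathcal U$ is nowhere above that of (11), and fix $\theta_0\in\mathcal U$. These estimators form a convex set, which by Fatou's lemma is closed in $L^2$ of the distribution at $\theta_0$. The MSE at $\theta_0$ thus has a unique minimizer in the set. This minimizer is admissible on $\mathcal U$, and its MSE is strictly below the CRLB throughout $\mathcal U$.

#### 3.2.1. Examples

*Example 1.* Photons arrive at times $s_i\in[0,1]$ according to a Poisson process with intensity $e^{\theta^T\mathbf u(s)}$. The $m$ components of $\mathbf u$ are continuous and linearly independent. The statistic $\mathbf y=\sum_i\mathbf u(s_i)$ is infinitely divisible, and $\Theta=\mathbb R^m$. For the modulated source $\mathbf u=(1,\cos2\pi s,\sin2\pi s)^T$, the CRLB for $E\{\mathbf y\}$ can be beaten at every parameter value. For the trend $\mathbf u=(1,s)^T$ this is impossible, but it becomes possible once any open set of parameters is excluded. The same conclusions hold for Poisson log-linear regression with any full-rank design, according to the number of parameters.

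*Example 2.* The natural exponential families generated by the gamma, inverse Gaussian, negative multinomial and multivariate normal inverse Gaussian laws are infinitely divisible and have $\Theta\ne\mathbb R^m$. In each of them $\bar{\mathbf y}$ is inadmissible, in every dimension and for every $N$.

*Example 3.* Take any probability law with exponential moments near the origin. Convolve it with a full-dimensional compound Poisson law that has bounded jumps and total intensity $\delta$. The law moves by at most $\delta$ in total variation, and Theorem 1 applies to the family that it now generates. For $m\ge3$, even the absence of Stein's phenomenon for independent binomials [10] is thus destroyed by arbitrarily small perturbations.

## 4. FIXED-FACTOR GAINS AND LINEAR BIAS

The gain in Theorem 1 may be very small for some parameters. In contrast, the scalar examples of [2] reduce the MSE by a fixed factor. We now determine when this is possible, under a geometric condition on $\Theta$. The condition holds, for instance, whenever the measurements have nonnegative coordinates. Let $r(\theta)$ be the distance from $\theta$ to the complement of $\Theta$, with $r=\infty$ if $\Theta=\mathbb R^m$.

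**Theorem 2.** *Let the model (1) be infinitely divisible, and suppose that $\Theta$ is bounded or contains a translate of a nonempty open cone. Then the following are equivalent:*

1. *$\mathrm{MSEB}(\mathbf b,\cdot)\le(1-\delta)\,\mathrm{CRLB}$ on $\Theta$ for some $\mathbf b\in C^1(\Theta)$ and $\delta>0$;*
2. *$\sup_{\theta\in\Theta}r^2(\theta)\operatorname{Tr}\mathbf V(\theta)<\infty$;*
3. *For some $\alpha\in(0,1)$ and $\mathbf x_0$, the estimator $(1-\alpha)\bar{\mathbf y}+\alpha\mathbf x_0$ has MSE at most $(1-\alpha)\,\mathrm{CRLB}$ on $\Theta$.*

*Furthermore, if $\Theta=\mathbb R^m$, then no affine bias $\mathbf M\mathbf x+\mathbf c$ gives a bound that dominates the CRLB on $\Theta$.*

*Proof.* Translate $\theta$ so that $0\in\Theta$. The Lévy-Khintchine formula for exponential moments [17, Theorem 25.17] gives

$$\mathbf V(\theta)=\Sigma+\int\mathbf u\mathbf u^Te^{\theta^T\mathbf u}\,\Pi(d\mathbf u).$$

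Thus $v=\operatorname{Tr}\mathbf V$ is convex, and it is bounded away from zero on bounded subsets of $\Theta$. Below, $C$ denotes constants independent of $\theta$.

Assume 1. Apply (4) with $\gamma=\delta v/N$ and a fixed radial cutoff, centered at $\theta$ and scaled to radius $R<r(\theta)$. By convexity,

$$v(\theta)\|\zeta\|_2^2\le\int v\zeta^2\le CR^{-2}\|\zeta\|_2^2 .$$

Letting $R\to r(\theta)$ shows that $r$ is finite and that 2 holds.

Assume 2. We claim that for some $\mathbf x_0$ and $\kappa>0$,

$$\|\mathbf x(\theta)-\mathbf x_0\|^2\le\kappa\,v(\theta)\qquad\text{on }\Theta.\tag{14}$$

We move from $\theta$ in a unit direction $\mathbf e$ for which $r(\theta+s\mathbf e)\ge s/C$ and $v(\theta+s\mathbf e)\le Cv(\theta)$. Along this path $\mathbf x$ changes by at most

$$C\int_0^\infty\min\left(v(\theta),s^{-2}\right)ds=2C\sqrt{v(\theta)}.$$

If $\Theta$ is bounded, use the segment from $\theta$ to $0$, and put $\mathbf x_0=\mathbf x(0)$. Both requirements follow from convexity and the lower bound on $v$.

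Otherwise, take $\mathbf e$ inside the cone. Convexity of $\Theta$ gives the first requirement. By 2, the convex function $v(\theta+s\mathbf e)$ tends to zero, so it is nonincreasing, which gives the second. Thus $\mathbf x(\theta+s\mathbf e)$ has a limit $\mathbf x_0$ as $s\to\infty$. The limit does not depend on $\theta$, because $\|\mathbf x(\theta+s\mathbf e)-\mathbf x(s\mathbf e)\|\le C\|\theta\|/s^2$. This proves (14).

By (14), the MSE of the estimator in 3 is at most $((1-\alpha)^2+\alpha^2N\kappa)\,\mathrm{CRLB}$. Choosing $\alpha=1/(1+N\kappa)$ proves 3. Finally, 3 implies 1 by the Cramér-Rao inequality.

For the last assertion, suppose that an affine bias dominates, and let $\beta=\mathbf w^T\mathbf x+c$ be one of its components. The function $\mathbf w^T\nabla\beta=\mathbf w^T\mathbf V\mathbf w$ is convex. For a radial cutoff centered at zero, (4) gives

$$\mathbf w^T\mathbf V(0)\mathbf w\,\|\zeta\|_2^2\le\int\zeta^2\,\mathbf w^T\nabla\beta\le2\|\mathbf w\|\,\|\zeta\beta\|_2\|\nabla\zeta\|_2\le\frac{8\|\mathbf w\|}{N}\|\nabla\zeta\|_2^2 .$$

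Letting the radius grow forces $\mathbf w=0$. The bias is then constant, and by (3) it cannot lower the bound. □

In particular, for the modulated source of Example 1, no linear bias dominates the CRLB, although the nonlinear estimator (11) does.

## 5. A DOMINATING BOUND THAT NO ESTIMATOR REALIZES

Theorem 1 shows that a dominating bound always signals a real improvement when the model has a divisible factor. We now show that this can fail in other models, no matter how many measurements are taken.

**Theorem 3.** *Consider the scalar model*

$$p_j(\theta)=\Pr\{y=2^j\}\propto8^{j^2}e^{\theta2^j},\qquad j=0,1,\dots,\qquad\Theta=(-\infty,0).$$

*For every $N\ge1$,*

1. *There is a smooth $b$ with $\mathrm{MSEB}(b,\theta)<\mathrm{CRLB}(\theta)$ for all $\theta\in\Theta$;*
2. *$\bar y$ is admissible on $\Theta$.*

The idea is that, along a sequence of parameters, the variance is caused by very rare and very large deviations. The bound allows these deviations to be shrunk. An actual estimator cannot shrink them enough, because the same observations are typical at nearby parameters.

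*Proof.* Let $r_j=p_{j+1}/p_j=8^{2j+1}e^{\theta2^j}$, which increases with $\theta$. For $k\ge1$ let $\theta_k=-8k2^{-k}\log2$. This sequence is nondecreasing and tends to zero. Since $r_j(\theta_k)=2^{6j+3-8k2^{j-k}}$,

$$r_j(\theta_k)\le8\cdot4^{-k}\quad(j\ge k),\qquad r_j(\theta_k)\ge r_j(\theta_{j+1})=4^{j+1}/8\quad(j<k).\tag{15}$$

On $[\theta_k,\theta_{k+1}]$, it follows that $p_k+p_{k+1}=1-O(4^{-k})$, while $r_k$ runs from $8\cdot4^{-k}$ to $4^{k+1}/8$. Hence $V\ge4^kp_kp_{k+1}$ is bounded away from zero as $\theta\to0$. Also $V\ge p_0p_1\sim8e^\theta$ as $\theta\to-\infty$. Thus $V\ge ce^\theta$ on $\Theta$ for some $c>0$. For $b=-\varepsilon e^\theta$, (3) gives

$$\mathrm{MSEB}-\mathrm{CRLB}\le-\frac{\varepsilon e^\theta}{N}\left(2-N\varepsilon-\frac\varepsilon c\right).$$

A small $\varepsilon$ proves statement 1.

For statement 2, suppose that the MSE of $\bar y+g$ is at most $V/N$ everywhere. By the triangle inequality and (2),

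$$E\{g^2\}\le4V/N,\qquad b^2\le E\{g^2\}\le-2b'/N.\tag{16}$$

So $b$ is nonincreasing, and $(1/b)'\ge N/2$ wherever $b\ne0$. If $b$ were positive at some point, then $1/b$ would reach zero at a finite point to its left, which is impossible. Thus $b\le0$. Integrating the same inequality toward zero gives $|b(\theta)|\le2/(N|\theta|)$. From now on, implied constants may depend on $N$.

For large $k$, the interval $\{\theta:1\le r_k\le e\}$ has length $2^{-k}$ and lies in $[\theta_k,\theta_{k+1}]$. On it, $p_k$ and $p_{k+1}$ are at least $1/4$, so every sample in $\{2^k,2^{k+1}\}^N$ has probability at least $4^{-N}$. By (16), the integral of $E\{g^2\}$ over this interval is at most $2|b(\theta_{k+1})|/N=O(2^k/k)$. Applying this for both $k-1$ and $k$, we obtain

$$|g|=O(2^k/\sqrt k)\quad\text{on }\mathcal G_k=\{2^{k-1},2^k\}^N\cup\{2^k,2^{k+1}\}^N.\tag{17}$$

Now work at $\theta=\theta_k$, and put $Y_i=y_i-2^k$. Summing the geometric bounds in (15) gives

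$$\Pr\{Y_i\ne0\}=O(4^{-k}),\qquad E|Y_i|=O(2^{-k}),\qquad E\{Y_i^2\}=O(1),$$

$$E\left\{Y_i^2;\ y_i\notin\{2^{k-1},2^k,2^{k+1}\}\right\}=O(4^{-k}).$$

In particular $V=O(1)$, so $E\{g^2\}$ and $b$ are $O(1)$ by (16).

Let $Z=\sum_iY_i$. Suppose that the sample is outside $\mathcal G_k$ and $Y_i\ne0$. Then either $y_i\notin\{2^{k-1},2^k,2^{k+1}\}$, or $Y_l\ne0$ for some $l\ne i$. Independence and $Z^2\le N\sum_iY_i^2$ therefore give $E\{Z^2;\mathcal G_k^c\}=O(4^{-k})$.

We have $b'=E\{Zg\}-bE\{Z\}$. Using (17) on $\mathcal G_k$ and the Cauchy-Schwarz inequality on its complement,

$$|b'(\theta_k)|\le O(2^k/\sqrt k)\,E|Z|+O(2^{-k})=O(k^{-1/2}).$$

By (16), $b(\theta_k)\to0$. But $|b|$ is nondecreasing and $\theta_k\to0$, so $b$ vanishes identically. Then (16) gives $g=0$ almost surely. □

## 6. CONCLUSION

For exponential families with a divisible factor, we determined exactly when the CRLB can be beaten throughout a constraint set. The answer depends only on the dimension and on whether the allowed natural parameters are dense. In this class the biased Cramér-Rao bound decides admissibility of the efficient estimator correctly, provided nonlinear bias vectors are allowed. Under the assumptions of Theorem 2, affine shrinkage already gives a fixed-factor gain whenever any bias does.

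Theorem 3 shows that, outside this class, a dominating bound need not correspond to any improvement at any sample size. Characterizing all exponential families in which admissibility of the bound and of the estimator agree remains open.
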